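\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tsim}{T^{\mathrm{sim}}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Price of Stopping Together in Top-$K$ Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $M$ bandit players with hidden actions and private rewards can identify its best $K$ joint arms without communicating. Ending the experiment is harder, because a player who leaves early corrupts the samples of the others. We ask what it costs to stop safely, with failure probability $\delta\to0$. If the players follow a fixed sampling schedule, detecting that everyone has answered multiplies the optimal time by exactly $3+2\sqrt2$. The $k$-th level of such mutual knowledge multiplies it by exactly $(1+(k-1)\sqrt2)^2$, and stopping in the same round takes time of order $\delta^{-2}$. If the players may signal through the unknown rewards, the rate $\log(1/\delta)$ returns. Using a shared random seed, we convert any identification protocol into one that stops simultaneously, at the cost of a factor $1+\varepsilon$ and $O_\varepsilon(R^{-2}\log M\,\log(1/\delta))$ further rounds, where $R$ is the range of the means, capped at $1$. The factor $\log M$ is necessary. We exhibit best-arm problems that can be solved in $(8+o(1))\log(1/\delta)$ rounds, but on which every protocol that stops simultaneously needs $\Omega(\log M\,\log(1/\delta))$.
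\end{abstract}

\section{Introduction}

In fixed-confidence bandit identification, the learner chooses when to stop, and that time depends on the unknown gaps \cite{kcg,gk}. Xu, Nguyen and Chang \cite{xnc} study this task for $M$ players whose individual actions form a joint arm, following the information models of \cite{cjj}. In their hardest regime, Problem~C, a player sees neither the actions nor the rewards of its teammates. Their protocol samples the arms in a fixed cycle and doubles the confidence radius. They identify the resulting factor $4$ as the price of decentralization.

That protocol gives every player the right answer, but it does not end. Players become confident at different times, and each needs the others to keep playing. A remark in \cite{xnc} states that a player cannot detect, without communication, that its slowest teammate has finished. The authors therefore either let the team play forever or give it an external synchronization bit.

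Since the answer may already be wrong with probability $\delta$, it is natural to allow termination the same tolerance and ask for its cost. \emph{How many rounds does the team need before each player knows that all have answered, and how many before all can stop in the same round?} The second question resembles coordinated attack \cite{hm}. Here, however, the only channel between the players is the reward table that they are trying to learn, and it can be arbitrarily weak. To our knowledge neither question has been studied in this model. Appendix~\ref{apx:related} discusses the nearest work and the ideas we borrow.

\paragraph{Our Contributions.}
For fixed schedules we find the exact cost of every finite level of mutual knowledge, at every instance and for every nonnegative correlation between the players' noises (Theorem~\ref{thm:depth}). We also find the order of the cost of simultaneous stopping (Theorem~\ref{thm:passive}). Our main results concern unrestricted protocols. Theorem~\ref{thm:upper} makes any protocol stop simultaneously, and Theorem~\ref{thm:lower} shows that the $\log M$ in its overhead cannot be removed. Under a mild condition on the class of instances, the worst-case price of stopping together is therefore $\Theta(\log M)$. For unstructured rewards the price tends to $1$ exponentially fast in $M$ (Corollary~\ref{cor:price}).

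\section{Preliminaries}

\paragraph{Joint arms and instances.}
There are $M\ge2$ players with $A\ge2$ actions each, and $N=A^M$ joint arms $\bm a=(\bm a[1],\dots,\bm a[M])$. Fix $1\le K<N$. An \emph{instance} is a vector $\mu\in\mathbb R^N$ whose $K$-th and $(K+1)$-th largest entries differ by some $\Delta>0$. Its top-$K$ set is $S^\star(\mu)$, and
\[
R=R(\mu)=\min\bigl\{1,\ \max_{\bm a}\mu_{\bm a}-\min_{\bm a}\mu_{\bm a}\bigr\}.
\]
The players know a class $\mathcal C$ of instances that contains $\mu$. The \emph{unstructured} class contains all instances.

\paragraph{Notation.}
We write $L=\log(1/\delta)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive universal constants that may change from line to line.

\paragraph{Gaussian inequalities.}
We use three known facts.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and let $f,g:\mathbb R^n\to[0,1]$ be measurable.
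\begin{enumerate}
\item[(a)] The map $y\mapsto\Phi^{-1}(\E f(y+Z))$ is $1$-Lipschitz, unless it is identically $\pm\infty$.
\item[(b)] If $Z'$ is standard and jointly Gaussian with $Z$, with cross-covariance $rI$ and $0\le r<1$, then $\E f(Z)g(Z')\ge(\E f(Z)\,\E g(Z'))^{1/(1-r)}$.
\item[(c)] If $F$ is $1$-Lipschitz, then $F(Z)-\E F(Z)$ is $1$-subgaussian. In particular, $\Prob(\|Z\|>\sqrt n+x)\le e^{-x^2/2}$ for $x\ge0$.
\end{enumerate}
\end{lemma}

Part (a) follows from the Neyman--Pearson lemma; see \cite{salman}. Part (b) is Borell's reverse hypercontractive inequality $\E f(Z)g(Z')\ge\|f\|_{1-r}\|g\|_{1-r}$ \cite{borell,morss}, combined with $f^{1-r}\ge f$ and $g^{1-r}\ge g$. Part (c) is Gaussian concentration.

\section{Problem Setting}

\paragraph{Reward model.}
If the joint action in round $t$ is $\bm a_t$, player $i$ observes only $\mu_{\bm a_t}+\xi_t^i$. The noises are standard Gaussian and independent across rounds and players. This is Problem~C of \cite{xnc}. In Theorem~\ref{thm:depth} alone we let the noises within a round be jointly Gaussian with pairwise correlation $r\in[0,1]$. Then $r=0$ is Problem~C and $r=1$ is the shared-reward Problem~A.

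\paragraph{Passive and active protocols.}
A player's decisions may depend on its own past rewards, a private seed, and a shared seed $\omega$ drawn before play. All our lower bounds allow both seeds unless we say otherwise. A protocol is \emph{passive} if its joint actions follow a fixed periodic schedule, as in \cite{xnc}. An unrestricted protocol is called \emph{active}.

\paragraph{Termination objectives.}
In a protocol of \emph{depth $k$}, player $i$ has private stopping times $\tau_i^1\le\dots\le\tau_i^k$ and fixes its answer $\widehat S_i$ at time $\tau_i^1$. A run \emph{succeeds} if all these times are finite, all answers equal $S^\star(\mu)$, and
\[
\max_j\tau_j^{\ell-1}\le\min_i\tau_i^{\ell}\qquad(2\le\ell\le k).
\]
Depth $1$ is ordinary identification. Depth $2$ is termination detection: at time $\tau_i^2$, player $i$ can leave without affecting anyone's answer. At time $\tau_i^3$ it knows that everyone has detected termination, and so on.

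A \emph{simultaneous} protocol has one stopping time per player, and success also requires $\tau_1=\dots=\tau_M$. Strategies remain formally defined after the stopping times. In a successful simultaneous run that continuation is never needed.

A protocol is \emph{$\delta$-correct} if it succeeds with probability at least $1-\delta$ on every instance in $\mathcal C$. Its running time $\tau$ is the largest of its stopping times. We write $T^{(k)}(\mu)$ for the infimum of $\limsup_{\delta\to0}\E_\mu\tau/L$ over families of $\delta$-correct active protocols of depth $k$. We define $\Tsim(\mu)$ likewise for simultaneous protocols. A simultaneous protocol has every depth, so
\[
T^{(1)}\le T^{(2)}\le\dots\le\Tsim .
\]
All proofs are in Appendix~\ref{apx:proofs}.

\section{Passive Protocols: Detecting Termination}

In this section and the next, fix a periodic schedule that plays each arm $\bm a$ with frequency $w_{\bm a}>0$. Put $\|x\|_w^2=\sum_{\bm a}w_{\bm a}x_{\bm a}^2$. Let $d(x)$ be the distance in this norm from $x$ to the set of vectors whose $K$-th and $(K+1)$-th largest entries tie. Define
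\[
T_w(\mu)=\frac{2}{d(\mu)^2},\qquad
\rho_k=1+(k-1)\sqrt{2(1-r)},\qquad
\beta(t)=\sqrt N+\sqrt{2\log(4M^2t^2/\delta)} .
\]

\begin{algorithm}[H]
\caption{Nested thresholds, for player $i$}\label{alg:nested}
\begin{enumerate}
\item Follow the schedule. Whenever a period ends, at round $t$, compute the vector $\widehat\mu^i(t)$ of empirical means and the statistic $Z_i(t)=\sqrt t\,d(\widehat\mu^i(t))$.
\item For $\ell=1,\dots,k$, let $\tau_i^\ell$ be the first such $t$ with $Z_i(t)>\rho_\ell\,\beta(t)$.
\item At time $\tau_i^1$, answer with the empirical top-$K$ set.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Exact price of depth $k$]\label{thm:depth}
Consider the unstructured class, and fix $k\ge1$, $r\in[0,1]$ and an instance $\mu$. Every family of $\delta$-correct depth-$k$ protocols with the given schedule satisfies
\[
\liminf_{\delta\to0}\ \E_\mu\tau/L\ \ge\ \rho_k^2\,T_w(\mu).
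\]
Algorithm~\ref{alg:nested} is $\delta$-correct, uses no seed, and satisfies $\E_\mu\tau/L\to\rho_k^2T_w(\mu)$.
\end{theorem}

\paragraph{Discussion.}
In Problem~C, agreement on the answer needs no enlargement of the radius, since $\rho_1=1$. Detecting termination needs $\rho_2=1+\sqrt2$, which costs a factor $3+2\sqrt2\approx5.83$ in time. A factor $4$ is thus more than the first task requires and too little for the second. When a single player controls the reward, signalling cannot improve the constant.

\begin{proposition}\label{prop:speaker}
Let the actions be $\pm1$, let $K=N/2$, and let $\mathcal C$ consist of the instances $\mu^\theta_{\bm a}=\theta\,\bm a[1]$ with $\theta\ne0$. Then $T^{(1)}(\mu^\theta)=2/\theta^2$ and $T^{(2)}(\mu^\theta)=(3+2\sqrt2)\,T^{(1)}(\mu^\theta)$.
\end{proposition}

\section{Passive Protocols: Stopping Together}

In Problem~C we have $\rho_k\to\infty$, so no passive protocol stops simultaneously in time $O(L)$. The correct order follows by adapting arguments from replicable testing \cite{ilps} to $M$ observers and an unknown gap.

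\begin{theorem}\label{thm:passive}
Consider simultaneous protocols for the unstructured class with the given schedule.
\begin{enumerate}
\item[(a)] Without a shared seed, none is $\delta$-correct for $\delta\le1/60$.
\item[(b)] With a shared seed, every $\delta$-correct family satisfies $\liminf_{\delta\to0}\delta^2\E_\mu\tau\ge c\,T_w(\mu)\log M$ for all $\mu$. Some $\delta$-correct family satisfies $\limsup_{\delta\to0}\delta^2\E_\mu\tau\le C\,T_w(\mu)\log M$ for all $\mu$.
\end{enumerate}
\end{theorem}

\section{Active Protocols: Stopping Together}

We interrupt a given identification protocol at predetermined times to hold a \emph{roll call}. With high probability, a roll call stops either everyone or no one. This must remain true when the players disagree about which arms to signal with, and when those arms have nearly equal means.

\paragraph{Signals.}
A \emph{proposal} is a triple $h=(\bm u,\bm v,S)$ of two joint arms and a set of $K$ arms. A \emph{slot} consists of two rounds. In each slot the seed supplies a fresh uniform sign $\sigma_h$ for every possible proposal $h$.

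Player $i$ with proposal $h$ \emph{sends} $x\in\{\pm1\}$ by playing $\bm u[i]$ and then $\bm v[i]$ if $x\sigma_h=1$, and the reverse otherwise. A player with no proposal plays a fixed action twice. A player's \emph{reading} on any $h$ is $\sigma_h$ times the sign of its first reward minus its second.

\paragraph{Counters.}
During a vote, each player holds an integer $X$. Its \emph{bit} is $+1$ if $X\ge1$ and $-1$ otherwise. On receiving a symbol $s\in\{\pm1\}$, it updates
\begin{equation}\label{eq:counter}
X\ \gets\ X-\mathbf 1\{X\ge1\}+\begin{cases}2&\text{if }s=+1,\\-1&\text{if }s=-1.\end{cases}
\end{equation}
Call a step \emph{good} if all players receive the same symbol and, in case their bits are unanimous, this symbol is their common bit. When the bits are split, the common symbol may be arbitrary. This freedom matters because split bits produce joint arms whose means we do not control.

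\begin{lemma}\label{lem:counter}
Let $n$ be a positive multiple of $10$, and start each counter at $n/10$ or at $1-n/10$. If fewer than $n/50$ of the next $n$ steps fail to be good, then all final bits agree. If the initial bits also agree, the final bits equal them.
\end{lemma}

A roll call has a resolution $\eta\le1$ and a tolerance $\gamma\le1/4$. Put $\Lambda(\gamma)=\log M\,\log(1/\gamma)+N\log^3N$, and let $C_1$ be a large universal constant.

\begin{algorithm}[H]
\caption{Roll call with parameters $(\eta,\gamma)$, for a player who may bring an answer}\label{alg:call}
\begin{enumerate}
\item \textbf{Propose.} In a fixed order, pull every arm $\lceil C_1\Lambda(\gamma)/(N\eta^2)\rceil$ times, obtaining empirical means $\widehat\mu$. Take independent exponential variables $E_{\bm a}$ of mean $\eta/\log N$ from the shared seed. Let $\bm u$ maximize $\widehat\mu_{\bm a}+E_{\bm a}$ and let $\bm v$ minimize $\widehat\mu_{\bm a}-E_{\bm a}$.

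If the $K$-th and $(K+1)$-th largest entries of $\widehat\mu$ differ by more than $2\sqrt N\eta$, let $S$ be the empirical top-$K$ set. Otherwise let $S$ be the answer brought, if there is one. If $S$ is defined, propose $(\bm u,\bm v,S)$.
\item \textbf{Listen.} Send $+1$ for $\lceil C_1\Lambda(\gamma)/\eta^2\rceil$ slots. Let $\widehat m_h$ be the average reading on $h$, and put $\widehat g_h=\widehat m_h-\max\{0,\max_{h'\ne h}\widehat m_{h'}\}$. The \emph{grade} of $h$ is the number of the thresholds $2\eta,6\eta,10\eta$ that $\widehat g_h$ exceeds. At most one $h$ has a positive grade. If none does, send $+1$ for the rest of the call and do not stop.
\item \textbf{Vote} on this $h$ for $n=10\lceil C_1\log(1/\gamma)\rceil$ steps of $\lceil C_1\eta^{-2}\log M\rceil$ slots each. Start at $X=n/10$ if the grade is $3$, and at $X=1-n/10$ otherwise. During a step, send the current bit if $h$ is one's own proposal, and $+1$ otherwise. Then apply \eqref{eq:counter}, with $s=+1$ exactly when the step's average reading on $h$ exceeds a fresh shared uniform variable on $[-\eta,\eta]$.
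\item \textbf{Stop}, and output the set in $h$, if the grade is at least $2$ and the final bit is $+1$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:call}
A roll call has a deterministic length of at most $C\Lambda(\gamma)/\eta^2$. Fix the instance and the answers brought.
\begin{enumerate}
\item[(a)] With probability at least $1-\gamma$, either no player stops or all stop with the same set. That set is $S^\star(\mu)$ or one of the answers brought.
\item[(b)] Suppose that $\eta\le R/40$, and that either every player brings $S^\star(\mu)$ or $4\sqrt N\eta<\Delta$. Then all players stop with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Any protocol can stop simultaneously]\label{thm:upper}
For every class $\mathcal C$, every $\mu\in\mathcal C$ and every $\varepsilon\in(0,1]$,
\[
\Tsim(\mu)\ \le\ (1+\varepsilon)\,T^{(1)}(\mu)+\frac{C\log M}{\varepsilon^2R(\mu)^2}.
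\]
The transformation uses the identification protocol as a black box and needs no knowledge of $\mu$ or $R(\mu)$.
\end{theorem}

\paragraph{Discussion.}
The overhead depends on how far the \emph{team} can move the mean. A single player may be able to move it by only $R/M$. A leader who announced the stopping time directly would then need about $M^2L/R^2$ rounds. The vote signals with the full range, and pays only the factor $\log M$ needed for all players to read the same symbol in most steps.

\section{Optimality}

\subsection{A lower bound for all simultaneous protocols}

A union bound over the players would replace $L$ by $L+\log M$, which is negligible as $\delta\to0$. We show that the product $L\log M$ is nevertheless necessary.

Let $z=\sqrt{(\log M)/10}$. Put $I(p)=\varphi(\Phi^{-1}(p))$ on $(0,1)$ and $I=0$ elsewhere. Define
\[
g(p)=\int_{1/2}^p\frac{dx}{\max\{I(x),\varphi(z)\}},\qquad G=\frac{g}{2g(1)} .
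\]
Thus $g$ is $\Phi^{-1}$, continued linearly beyond the values $\pm z$, and $G$ increases strictly from $G(0)=-1/2$ to $G(1)=1/2$. The \emph{probit class} has actions $\{0,1\}$, $K=1$, and instances
\[
\mu^\theta_{\bm a}=\theta\,G\Bigl(\frac1M\sum_i\bm a[i]\Bigr),\qquad 0<|\theta|\le1 .
\]
The best arm is all ones if $\theta>0$ and all zeros if $\theta<0$. Also $R(\mu^1)=1$.

\begin{theorem}[The factor $\log M$ is necessary]\label{thm:lower}
For all sufficiently large $M$ and all $\delta\le M^{-6}$, every $\delta$-correct simultaneous protocol for the probit class satisfies
\[
\E_{\mu^1}\tau\ \ge\ c\,\log M\,\log(1/\delta).
\]
In contrast, $T^{(k)}(\mu^1)\le8(1+(k-1)\sqrt2)^2$ for every $k$ and $M$.
\end{theorem}

The class is chosen to offset Lemma~\ref{lem:gauss}(a). Whatever the strategies, shifting the past means by $x$ in Euclidean norm changes the next mean by only about $x/z$, apart from sampling fluctuations. The team therefore needs about $\log M$ rounds to amplify a small difference by a constant factor. We use this to show that an undecided team remains undecided for a further $c\log^2M$ rounds at a cost in probability that is only polynomial in $M$.

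\subsection{The price of stopping together}

\begin{corollary}\label{cor:price}
Let $\mu\in\mathcal C$ have range at most $1$.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal C$ contains an instance with a different top-$K$ set and all means in $[\min\mu,\max\mu]$. Then $\Tsim(\mu)\le C\,T^{(1)}(\mu)\log M$. The instance $\mu^1$ of the probit class meets this condition and attains the bound up to a constant.
\item[(b)] For the unstructured class, $\Tsim(\mu)\le\bigl(1+C(M\log M/A^M)^{1/3}\bigr)T^{(1)}(\mu)$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

A fully asymmetric team can end its experiment without an external signal. On a fixed schedule, detecting termination costs the factor $3+2\sqrt2$, and stopping simultaneously costs a power of $1/\delta$. Signalling through the rewards makes simultaneous stopping almost free for large unstructured problems. On structured problems its price can grow as $\log M$.

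\paragraph{Future work.}
Our bounds on $\Tsim$ match in the worst case, but we have not determined it instance by instance. We also do not know the optimal overhead for active protocols without a shared seed, or the optimal dependence on $N$ at moderate confidence.

\begin{thebibliography}{99}
\bibitem{bjbo} Z. Bar-Joseph and M. Ben-Or. A tight lower bound for randomized synchronous consensus. \emph{PODC}, 1998.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 1982.
\bibitem{bp} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{cvd} H. Carlsson and E. van Damme. Global games and equilibrium selection. \emph{Econometrica}, 1993.
\bibitem{cjj} W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. \emph{CDC}, 2022.
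\bibitem{clementi} A. Clementi et al. Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise. arXiv:1807.05626.
\bibitem{cems} M. Cripps, J. Ely, G. Mailath and L. Samuelson. Common learning. \emph{Econometrica}, 2008.
\bibitem{db} R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944.
\bibitem{eks} K. Efremenko, G. Kol and R. Saxena. Noisy beeps. \emph{PODC}, 2020.
\bibitem{esf} H. Esfandiari et al. Replicable bandits. arXiv:2210.01898.
\bibitem{fm} P. Feldman and S. Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. \emph{SIAM J. Comput.}, 1997.
\bibitem{flp} M. Fischer, N. Lynch and M. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM}, 1985.
\bibitem{fpr} P. Fraigniaud, B. Patt-Shamir and S. Rajsbaum. Consensus with stochastic broadcast. arXiv:2608.27336.
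\bibitem{fii} M. Frick, R. Iijima and Y. Ishii. Learning efficiency of multiagent information structures. \emph{J. Political Economy}, 2023.
\bibitem{gan} C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
\bibitem{gk} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{hm} J. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. \emph{J. ACM}, 1990.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{kcg} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
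\bibitem{trees} \emph{Learning Nash equilibria in unknown game trees with bandit feedback}. arXiv:2612.47225.
\bibitem{morss} E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 2006.
\bibitem{pb} S. Popov and W. Buchanan. FPC-BI: Fast probabilistic consensus within Byzantine infrastructures. arXiv:1905.10895.
\bibitem{rabin} M. Rabin. Randomized Byzantine generals. \emph{FOCS}, 1983.
\bibitem{salman} H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. \emph{NeurIPS}, 2019.
\bibitem{schulman} L. Schulman. Communication on noisy channels: a coding theorem for computation. \emph{FOCS}, 1992.
\bibitem{wilson} D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). \emph{Fields Inst. Commun.}, 2000.
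\bibitem{xnc} L. Xu, J. Nguyen and W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120.
\bibitem{zmcy} R. Zhang, H. Miyamoto, R. Combes and S. Yang. An efficient synchronization scheme for distributed bandits. arXiv:2611.09806.
\end{thebibliography}

\appendix

\section{Related Works}\label{apx:related}

\paragraph{Multi-player bandits.}
The model and the safe-exit difficulty come from \cite{xnc}. Signalling through actions and rewards is well established in collision bandits \cite{bp,gan,zmcy}, where the effect of one player on another has a known form. Synchronization in \cite{zmcy} means acquiring distinct identifiers. For learning in game trees, \cite[Appendix~F.2]{trees} shows that requiring equal stopping times can be costly. The obstruction there is that one player does not see the other's menu of actions.

\paragraph{Replicability.}
Passive players behave like independent runs of an algorithm with a common seed. The $\delta^{-2}$ rate, the random threshold and the fixed-seed crossing argument in Theorem~\ref{thm:passive} originate in \cite{ilps}. See \cite{esf,db} for replicable bandit algorithms. Those runs cannot influence each other, whereas Theorem~\ref{thm:upper} depends on such influence.

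\paragraph{Common knowledge and common learning.}
The link between simultaneous action and common knowledge is due to Halpern and Moses \cite{hm}. With finitely many states and signals, individual learning yields approximate common knowledge \cite{cems}, and does so at the same exponential rate \cite{fii}. With a continuum of states, higher-order doubt can spread between neighbouring states, as in global games \cite{cvd}. Theorem~\ref{thm:depth} gives the exact sample cost of that effect under a uniform error guarantee.

\paragraph{Noisy consensus.}
Common coins and shared random thresholds appear in \cite{rabin,pb}. Our grades follow \cite{fm}, our exponential perturbations follow \cite{kv}, and our counters resemble the rewinding used in interactive coding \cite{schulman}. Those consensus protocols work with messages from individual peers. Our vote has to tolerate an arbitrary channel output whenever the team is split.

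For known channels, \cite{clementi} proves a lower bound of order $\log(1/\delta)$ for noisy consensus, and \cite{fpr} studies the optimal error under stochastic broadcast. A logarithmic overhead in the number of parties is known for simulating general protocols over noisy beeping channels \cite{eks}. Theorem~\ref{thm:lower} obtains such a factor in the error exponent of a single joint decision. Its proof uses the valency method \cite{flp,bjbo} and Wilson's coupling \cite{wilson}. The step specific to our problem is Lemma~\ref{lem:chain}.

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:depth}}

\paragraph{Upper bound.}
Let $\mathcal G$ be the event that, at the end $t$ of every period and for all $i,j$,
\[
\sqrt t\,\|\widehat\mu^i(t)-\mu\|_w\le\beta(t),\qquad
\sqrt t\,\|\widehat\mu^i(t)-\widehat\mu^j(t)\|_w\le\sqrt{2(1-r)}\,\beta(t).
\]
There are at most $M^2$ constraints for each $t$. Lemma~\ref{lem:gauss}(c) gives $\Prob(\mathcal G^c)\le\sum_t\delta/(4t^2)\le\delta/2$.

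Suppose $\mathcal G$ holds. If $Z_i(t)>\beta(t)$, the segment from $\widehat\mu^i(t)$ to $\mu$ contains no tie at rank $K$, so the empirical top-$K$ set is correct. Since $d$ is $1$-Lipschitz, $Z_i(t)>\rho_\ell\beta(t)$ implies $Z_j(t)>\rho_{\ell-1}\beta(t)$ for all $j$. This is the required ordering of stopping times.

Fix $\varepsilon\in(0,1)$. We have $\rho_k\beta(t)<(1-\varepsilon)d(\mu)\sqrt t$ for all $t\ge t_\delta$, where $t_\delta=(1+o(1))\rho_k^2T_wL/(1-\varepsilon)^2$. If such a $t$ ends a period, then $\tau>t$ forces $\|\widehat\mu^i(t)-\mu\|_w\ge\varepsilon d(\mu)$ for some $i$. The probabilities of these events are summable and do not depend on $\delta$. Hence $\E\tau\le t_\delta+O(1)$, and we let $\varepsilon\to0$.

\paragraph{Lower bound.}
The case $r=1$ reduces to $k=1$, where the argument involves only one player. So assume $r<1$.

Fix $p\in(0,1)$ and an instance $\lambda$ with distinct entries and $S^\star(\lambda)\ne S^\star(\mu)$. The infimum of $\|\mu-\lambda\|_w$ over such $\lambda$ is $d(\mu)$. Let $n$ be a multiple of the period with $\Prob_\mu(\tau\le n)\ge p$. Put
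\begin{equation}\label{eq:segment}
D=\sqrt n\,\|\mu-\lambda\|_w,\qquad \lambda_x=\lambda+\frac xD(\mu-\lambda)\quad(0\le x\le D).
\end{equation}
All but finitely many $\lambda_x$ are instances. The sequences of the first $n$ means under $\lambda_x$ and $\lambda_{x'}$ are at Euclidean distance $|x-x'|$.

Let $i_\ell$ alternate between players $1$ and $2$, and let $E_\ell=\{\tau_{i_\ell}^\ell\le n,\ \widehat S_{i_\ell}=S^\star(\mu)\}$. The event $E_1$ is a failure under $\lambda$. For $\ell\ge2$, the event $E_\ell\setminus E_{\ell-1}$ is a failure under every instance. For each shared seed, Lemma~\ref{lem:gauss}(a) shows that
\[
z_\ell(x)=\Phi^{-1}\bigl(\Prob_{\lambda_x}(E_\ell\mid\omega)\bigr)
\]
is $1$-Lipschitz or identically infinite. Put $\delta'=4k\delta/p$, and define $a,b,u$ by
\[
\Phi(-a)=\delta',\qquad \Phi(-b)^2=(\delta')^{1-r},\qquad \Phi(-u)=p/4 .
\]
As $\delta\to0$ we have $a\sim\sqrt{2L}$ and $b\sim\sqrt{(1-r)L}$, while $u$ is fixed.

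Suppose that $D<a+2(k-1)b-u$. Let $x_1=0$. If $k\ge2$, choose $x_1<x_2<\dots<x_k<D$ so that each $\lambda_{x_\ell}$ is an instance and
\[
x_2<a+b,\qquad x_{\ell+1}-x_\ell<2b\quad(2\le\ell<k),\qquad D-x_k<b-u .
\]
Call $\omega$ good if the conditional failure probability is at most $\delta'$ at each $\lambda_{x_\ell}$. By Markov's inequality, $\omega$ is good with probability at least $1-p/4$.

For a good seed, $z_1(0)\le-a$, and hence $z_1(x_2)\le b$. Whenever $z_{\ell-1}(x_\ell)\le b$, Lemma~\ref{lem:gauss}(b) applied to $E_\ell$ and $E_{\ell-1}^c$ gives
\[
\Phi(z_\ell(x_\ell))\,\Phi(-b)\le(\delta')^{1-r}=\Phi(-b)^2 .
\]
Thus $z_\ell(x_\ell)\le-b$, and $z_\ell(x_{\ell+1})\le b$ if $\ell<k$. By induction $z_k(D)\le-u$. For $k=1$ this follows directly from $z_1(0)\le-a$.

Consequently $\Prob_\mu(E_k)\le p/2$. For small $\delta$ this contradicts $\Prob_\mu(E_k)\ge p-\delta$. Therefore $D\ge(1-o(1))\rho_k\sqrt{2L}$ for every $n$ as above, and
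\[
\E_\mu\tau\ge(1-p-o(1))\,\frac{2\rho_k^2L}{\|\mu-\lambda\|_w^2}.
\]
Let $p\to0$ and optimize over $\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:speaker}}

Suppose that, throughout a class, the answer is determined by the sign of one mean $\mu_{\bm a}$. The team can play $\bm a$ forever and run Algorithm~\ref{alg:nested} with $Z_i(t)=\sqrt t\,|\widehat\mu^i_{\bm a}(t)|$. The preceding upper-bound proof, in dimension one, gives
\begin{equation}\label{eq:onearm}
T^{(k)}(\mu)\le2\bigl(1+(k-1)\sqrt2\bigr)^2/\mu_{\bm a}^2 .
\end{equation}
This proves both upper bounds.

For the lower bounds take $\theta>0$, by symmetry. Repeat the preceding lower-bound proof with $r=0$, $D=\theta\sqrt n$ and $\lambda_x=\mu^{x/\sqrt n}$. The endpoint $\lambda_0$ is not an instance, but letting $x\uparrow0$ shows that still $\Prob_{\lambda_0}(E_1)\le\delta$.

Player $1$'s rewards, multiplied by its own actions, are i.i.d.\ $\mathcal N(x/\sqrt n,1)$. Its decisions are functions of these variables and the seeds, so the Lipschitz bound holds for player $1$. This settles $k=1$.

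For $k=2$, take $i_1=2$ and $i_2=1$. Condition on $\omega$ and on player $1$'s private seed and rewards. Player $2$ then observes a Gaussian vector whose mean has norm $x$. By Lemma~\ref{lem:gauss}(a), the conditional probability of $E_1$ is at most $\Phi(z_1(0)+x)$. For a good seed this gives
\[
\Phi(z_2(x_2))\,\Phi(-b)\le\Prob_{\lambda_{x_2}}(E_2\setminus E_1\mid\omega)\le\Phi(-b)^2 .
\]
The rest of the proof is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:passive}}

\paragraph{Lower bounds.}
Let $\delta\le1/60$, and let $n$ be a multiple of the period with $\Prob_\mu(\tau\le n)\ge1/2$. Use the segment \eqref{eq:segment}. Let $B_i$ be the indicator that player $i$ stops by round $n$ with answer $S^\star(\mu)$, and put
\[
q_\omega(x)=\frac1M\sum_i\Prob_{\lambda_x}(B_i=1\mid\omega).
\]
Given $\omega$, the $B_i$ are independent. By the AM--GM inequality, they all equal $1$ with probability at most $q_\omega^M$, and all equal $0$ with probability at most $(1-q_\omega)^M$. Hence $\Prob(q_\omega(D)\ge1/2)\ge1/4-\delta$. Also $\E q_\omega(0)\le\delta$. So with probability at least $1/4-3\delta\ge1/5$, the function $q_\omega$ takes the value $1/2$ somewhere.

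Define $z_M$ by $\Phi(-z_M)=1/(2M)$, so that $z_M\ge c\sqrt{\log M}$. By Lemma~\ref{lem:gauss}(a), $q_\omega\in[\frac1{2M},1-\frac1{2M}]$ within distance $z_M$ of that point. There the $B_i$ disagree with conditional probability at least $1-e^{-1/2}-1/16>0.3$.

Without a shared seed this contradicts correctness, which proves (a). With a shared seed, averaging over $x\in[0,D]$ gives $\delta\ge0.06\min\{1,z_M/D\}$. Thus $D\ge0.06\,z_M/\delta$. This bounds the median of $\tau$ from below, and optimizing over $\lambda$ gives the lower bound in (b).

\paragraph{Upper bound.}
Let $t_j$ be $16^j$ times the period, and let $h_j=\max\{2\beta(t_j),\,12\sqrt{2\log M}/\delta\}$. Draw $U_j$ uniformly from $[h_j,2h_j]$ using the shared seed. Player $i$ stops at the first $t_j$ with $Z_i(t_j)>U_j$, and outputs its empirical top-$K$ set.

Put $D_j=\sqrt{t_j}\,d(\mu)$. On the event $\mathcal G$ above, all answers are correct and $|Z_i(t_j)-D_j|\le h_j/2$. The players can then disagree at $t_j$ only if $D_j/h_j\in[1/2,5/2]$. Since $h_{j+1}\le2h_j$, this ratio at least doubles with each $j$, so at most three indices qualify.

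By Lemma~\ref{lem:gauss}(c), the expected range of $Z_1(t_j),\dots,Z_M(t_j)$ is at most $2\sqrt{2\log M}$. So $U_j$ separates them with probability at most $\delta/6$. The total failure probability is at most $\delta$.

Let $j^\star$ be the first index with $D_j>5h_j/2$. For small $\delta$ we have $t_{j^\star}\le C\delta^{-2}T_w\log M$. For $j\ge j^\star$ we have $\Prob(\tau>t_j)\le\delta/t_j^2$. Thus $\E\tau\le t_{j^\star}+O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:counter}}

Call $\max\{X,1-X\}$ the \emph{height} of a counter, and call $\max_iX_i-\min_iX_i$ the \emph{spread}. The map $X\mapsto X-\mathbf 1\{X\ge1\}$ is nondecreasing and $1$-Lipschitz on the integers. Therefore:
\begin{itemize}
\item a good step with unanimous bits raises every height by $1$ and preserves the spread;
\item a good step with split bits lowers the spread by $1$;
\item any step raises the spread by at most $3$ and moves each counter by at most $2$.
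\end{itemize}
Let $B<n/50$ be the number of steps that are not good. The initial spread is at most $n/5$. So the final spread and the number of good split steps are each at most $n/5+3B<0.26n$. At most $n/5+4B$ steps are not both good and unanimous, so every final height is at least
\[
n/10+n-3(n/5+4B)=n/2-12B>0.26n .
\]
Two counters with different bits differ by at least the height of either. Hence the final bits agree.

If the initial bits agree, then until some bit changes, only the $B$ exceptional steps move a counter towards the other side. They move it by at most $2B<n/10$ in total, so no bit ever changes. \qed

\subsection{Proof of Lemma~\ref{lem:call}}

The bound on the length is immediate.

\paragraph{The readings.}
Given the proposals and the bits sent, each player's readings on $h$ are i.i.d.\ in $[-1,1]$, with a mean that is the same for all players. Let $m_h$ be that mean when everyone sends $+1$. We use three facts.
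\begin{enumerate}
\item[(i)] If nobody proposes $h$, then $m_h=0$, because $\sigma_h$ is independent of the rewards.
\item[(ii)] If the proposers of $h$ send $-1$ and all others send $+1$, the mean is $-m_h$. To see this, replace $\sigma_h$ by $-\sigma_h$.
\item[(iii)] If everyone proposes $h=(\bm u,\bm v,S)$ and $\mu_{\bm u}\ge\mu_{\bm v}$, then
\[
m_h=2\Phi\bigl((\mu_{\bm u}-\mu_{\bm v})/\sqrt2\bigr)-1\ge\tfrac12\min\{1,\mu_{\bm u}-\mu_{\bm v}\}.
\]
\end{enumerate}

\paragraph{Part (a).}
There are at most $N^22^N$ proposals. For large $C_1$, Gaussian and Hoeffding bounds show that the following hold for all players, except with probability $2\gamma/3$: every entry of $\widehat\mu$ is within $\sqrt N\eta$ of its mean, and every $\widehat m_h$ is within $\eta$ of $m_h$. Assume this. Every proposed set is then $S^\star(\mu)$ or an answer brought.

Put $g_h=m_h-\max\{0,\max_{h'\ne h}m_{h'}\}$, so that $|\widehat g_h-g_h|\le2\eta$. A positive grade implies $g_h>0$. This holds for at most one $h$, and by (i) someone has proposed it. Moreover, the grades that any two players give to $h$ differ by at most $1$.

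If nobody has grade at least $2$, nobody stops. Otherwise $m_h\ge g_h>4\eta$, and all players vote on $h$. Condition on the history before a step of the vote. With probability at least $1-1/200$, all $M$ averages are within $\eta/200$ of their common mean. The shared threshold falls within $\eta/200$ of that mean with probability at most $1/200$. If the bits are unanimously $x$, the mean is $xm_h$ by (ii). Each step is therefore good with conditional probability at least $0.99$.

By the Azuma--Hoeffding inequality, the hypothesis of Lemma~\ref{lem:counter} holds except with probability $\gamma/3$. If some player has grade $1$, then nobody has grade $3$. All bits then start and end at $-1$, and nobody stops. Otherwise all players have grade at least $2$ and the same final bit. This proves (a).

\paragraph{Part (b).}
On the events above, either hypothesis in (b) makes every player choose $S=S^\star(\mu)$. Put $s=\eta/\log N$. With probability at least $19/20$, all empirical means of all players are within $s/40$ of the truth.

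For every real $y$ and every $x\ge0$, we have $\Prob(E_{\bm a}>y+x)\ge e^{-x/s}\Prob(E_{\bm a}>y)$. Condition on the other perturbations and sum over $\bm a$. This shows that the largest value of $\mu_{\bm a}+E_{\bm a}$ leads the rest by more than $s/20$ with probability at least $e^{-1/20}\ge19/20$. The same holds for the smallest value of $\mu_{\bm a}-E_{\bm a}$. Finally, $\max_{\bm a}E_{\bm a}\le4\eta$ except with probability $N^{-3}\le1/64$.

Hence, with probability at least $3/4$, all players choose the same $(\bm u,\bm v)$, and $\mu_{\bm u}-\mu_{\bm v}\ge R-8\eta\ge32\eta$. By (i) and (iii), $g_h\ge16\eta$, so everyone has grade $3$. By Lemma~\ref{lem:counter}, everyone stops. All these events hold together with probability at least $3/4-\gamma\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Pi$ be a $(\delta/2)$-correct protocol of depth $1$, with running time $\tau^\Pi$. Fix $\varepsilon\le1/2$. For $j\ge0$ put
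\[
\gamma_j=\frac{\delta}{4(j+1)^2},\qquad
t_j=\frac{\Lambda(\gamma_0)}{\varepsilon^2}(1+\varepsilon)^j,\qquad
\eta_j^2=\frac{\Lambda(\gamma_j)}{\varepsilon^2t_j}.
\]
For small $\delta$, the $\eta_j$ decrease from $\eta_0=1$ to $0$. For fixed $j$, we have $\eta_j^2\to(1+\varepsilon)^{-j}$ as $\delta\to0$.

After $\lfloor t_j\rfloor$ rounds of $\Pi$, pause it and hold a roll call with parameters $(\eta_j,\gamma_j)$. Each player brings its answer from $\Pi$, if it has one. Its new stopping time is the end of the first call that tells it to stop. The protocol $\Pi$ ignores the rounds spent in calls, so its law is unchanged.

By Lemma~\ref{lem:call}(a), a wrong or non-simultaneous stop has probability at most $\delta/2+\sum_j\gamma_j\le\delta$. Call $j$ lasts at most $C\varepsilon^2t_j$ rounds. Summing the geometric series, it ends by round $(1+C\varepsilon)t_j$.

Let $j_0$ be the first index with $\eta_j\le R/40$. Let $j_1\ge j_0$ be the first that also has $4\sqrt N\eta_j<\Delta$. Both stay bounded as $\delta\to0$. For small $\delta$,
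\[
t_{j_0}\le C\varepsilon^{-2}R^{-2}L\log M,\qquad \delta\,t_{j_1}=o(1).
\]
Let $J$ be the first $j\ge j_0$ at which $j\ge j_1$ or all players bring $S^\star(\mu)$. Considering separately whether $\Pi$ succeeds gives
\[
\E t_J\le(1+\varepsilon)\E\tau^\Pi+t_{j_0}+\delta\,t_{j_1}.
\]
By Lemma~\ref{lem:call}(b), each call from $J$ onward stops everyone with conditional probability at least $1/2$. Hence
\[
\E\tau\le(1+C\varepsilon)\,\E t_J\sum_{m\ge0}2^{-m-1}(1+\varepsilon)^m=\frac{1+C\varepsilon}{1-\varepsilon}\,\E t_J .
\]
Divide by $L$, let $\delta\to0$, and rescale $\varepsilon$ by a universal constant. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The bound on $T^{(k)}$ is \eqref{eq:onearm} applied to the all-ones arm, whose mean is $\theta/2$. For the lower bound, take $M$ large and put $\ell=\log M$ and $b=\lfloor\ell^2/200\rfloor$. We divide time into blocks of $b$ rounds.

\paragraph{Step 1: two properties of $G$.}
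Since $g(1)\ge z$,
\begin{equation}\label{eq:lip}
0<G'\le\frac1{2z\varphi(z)}\le M^{1/20}.
\end{equation}
Moreover, for $p,p'\in(0,1)$ and $|e|\le\ell^2/\sqrt M$,
\begin{equation}\label{eq:probit}
|G(p+e)-G(p'+e)|\le|\Phi^{-1}(p)-\Phi^{-1}(p')|/z .
\end{equation}
Because $(\Phi^{-1})'=1/I$, it suffices to check that $\max\{I(p+e),\varphi(z)\}\ge I(p)/2$. If $\min\{p,1-p\}\le\Phi(-z)$, then $I(p)\le\varphi(z)$. Otherwise $|e|\le\min\{p,1-p\}/2$, since $\Phi(-z)=M^{-1/20-o(1)}$. The concavity of $I$ on $[0,1]$ then gives $I(p+e)\ge I(p)/2$.

\paragraph{Step 2: connecting two independent blocks.}
In Steps 2 and 3, fix $\theta\in[-1,1]$ and all seeds, so that the strategies are deterministic. A \emph{state} $s$ lists every player's rewards over a whole number of blocks. Let $\nu_s$ be the law of the next block of rewards $o\in\mathbb R^{M\times b}$, and write $(s,o)$ for the extended state.

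Two states of equal length are \emph{close} if they differ in the rewards of at most $M^{1/4}$ players. If $s$ and $s'$ are close and are extended by the same rewards, at most $M^{1/4}$ actions differ in each round. By \eqref{eq:lip}, the means differ by at most $M^{-0.7}$. The chain rule gives $\mathrm{KL}(\nu_s,\nu_{s'})\le bM^{-0.4}/2$, so by Pinsker's inequality
\begin{equation}\label{eq:tv}
\mathrm{TV}(\nu_s,\nu_{s'})\le0.1 .
\end{equation}

\begin{lemma}\label{lem:chain}
For every state $s$ there are random blocks $o^0,\dots,o^M$, each with law $\nu_s$, such that $o^0$ and $o^M$ are independent. With probability at least $1-M^{-3}$, the states $(s,o^{j-1})$ and $(s,o^j)$ are close for all $j$.
\end{lemma}

\begin{proof}
We first recall the coupling of \cite{wilson}. Write $\mathcal N(0,1)$ as a mixture of uniform laws on $[-W,W]$, so that $\E[1/(2W)]=\varphi(0)$. With an independent $U$ uniform on $[0,1]$, let $X(y)$ be the point of $2W(\mathbb Z+U)$ nearest to $y$. Then
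\[
X(y)\sim\mathcal N(y,1),\qquad \Prob(X(y)\ne X(y'))\le|y-y'| .
\]
Take independent copies $X_{it},X'_{it}$ of this random map for all players $i$ and rounds $t\le b$. In \emph{system $j$}, players $i\le j$ use $X'_{it}$ and the others use $X_{it}$. Run the protocol from $s$, generating each reward by applying the player's map to the current mean. Let $o^j$ be the rewards and $Y^j\in\mathbb R^b$ the sequence of means. Each $o^j$ has law $\nu_s$, and $o^0,o^M$ are independent. Each $Y^j$ lies in
\[
\mathcal Y=\{\theta G(m/M):m=0,\dots,M\}^b,\qquad |\mathcal Y|\le e^{O(\ell^3)}.
\]

For a fixed $y\in\mathcal Y$, consider a \emph{virtual} run of system $j$, in which the maps are applied to $y_t$ whatever the players do. In this run the players are independent. Write the fraction playing $1$ in round $t$ as $f_t(y)+e_t^j(y)$, where $f_t(y)$ is its expectation. The function $f_t$ does not depend on $j$, and it is the expectation of a $[0,1]$-valued function of $y_{<t}+Z$. By Lemma~\ref{lem:gauss}(a), either $f_t$ is constant or
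\begin{equation}\label{eq:ft}
|\Phi^{-1}(f_t(y))-\Phi^{-1}(f_t(y'))|\le\|y_{<t}-y'_{<t}\| .
\end{equation}

Let $n^j(y,y')$ count the players whose virtual rewards under $y$ and $y'$ differ, and put $x=M\|y-y'\|$. Each player is counted with probability at most $\sqrt b\,\|y-y'\|\le\ell x/M$. A player who is not counted takes the same actions in both runs. So $M(e_t^j(y)-e_t^j(y'))$ is a sum of independent, bounded, centred terms of total variance at most $\ell x$. By the Hoeffding and Bernstein inequalities, each of
\begin{equation}\label{eq:conc}
|e_t^j(y)|\le\frac{\ell^2}{\sqrt M},\qquad
|e_t^j(y)-e_t^j(y')|\le\frac{\ell^5(1+\sqrt x)}{M},\qquad
n^j(y,y')\le\ell^5(1+x)
\end{equation}
fails with probability at most $2e^{-\ell^4}$. There are $e^{O(\ell^3)}$ choices of $(j,t,y,y')$. So with probability at least $1-M^{-3}$, \eqref{eq:conc} holds for all of them.

On this event we may take $y=Y^{j-1}$ and $y'=Y^j$. The true run of a system equals its virtual run along its own sequence of means. Along the same sequence, the virtual runs of systems $j-1$ and $j$ differ only for player $j$. Hence
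\[
y_t=\theta G\bigl(f_t(y)+e_t^{j-1}(y)\bigr),\qquad
y'_t=\theta G\bigl(f_t(y')+e_t^{j-1}(y')+\iota_t\bigr),\qquad|\iota_t|\le1/M .
\]
Combining \eqref{eq:lip}, \eqref{eq:probit}, \eqref{eq:ft} and \eqref{eq:conc} gives
\[
|y_t-y'_t|\le\frac{\|y_{<t}-y'_{<t}\|}{z}+\alpha,\qquad \alpha=\frac{2M^{1/20}\ell^5(1+\sqrt x)}{M}.
\]
So $d_t=\|y_{\le t}-y'_{\le t}\|^2$ satisfies $d_t\le(1+2/z^2)d_{t-1}+2\alpha^2$, with $d_0=0$. It follows that
\[
\|y-y'\|\le\alpha z\,e^{b/z^2}\le\alpha z\,M^{1/20}.
\]
Thus $x\le M^{1/10+o(1)}(1+\sqrt x)$, which gives $x\le M^{1/5+o(1)}$. The blocks $o^{j-1}$ and $o^j$ therefore differ for at most $1+n^{j-1}(y,y')\le M^{1/4}$ players.
\end{proof}

\paragraph{Step 3: indecision persists.}
Fix a horizon $n=mb$. Let $B_i$ be the indicator that player $i$ stops by round $n$ and outputs the all-ones arm. For a run continued from state $s$, let $V(s)$ be the probability that $B_1=1$, and let $\Err(s)$ be the probability that the $B_i$ are not all equal. Before the horizon, each of these functions equals its own $\nu_s$-average over the next block. Put
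\[
q=M^{-4},\qquad H=M^2,\qquad \psi(v)=\min\{1,10v,10(1-v)\}^H .
\]
We claim that for states with $t$ blocks remaining:
\begin{enumerate}
\item[(A$_t$)] $\Err(s)\ge q^t\,\psi(V(s))$.
\item[(B$_t$)] If $s,s'$ are close, $V(s)\le0.9$ and $V(s')\ge0.1$, then $\Err(s)+\Err(s')\ge q^t$.
\end{enumerate}
For $t=0$ we have $V\in\{0,1\}$, so (A$_0$) is trivial. In (B$_0$), $B_1$ differs between $s$ and $s'$, while some player has the same rewards, and hence the same $B_i$, in both. One of the two states therefore has $\Err=1$. Now assume both claims for $t-1$.

\emph{Proof of} (A$_t$). The claims are symmetric under $V\mapsto1-V$, so assume $0<v=V(s)\le1/2$. Define
\[
F_0=\{o:V(s,o)\le0.9\},\qquad F_1=\{o:V(s,o)\ge0.1\}.
\]
Markov's inequality gives $\nu_s(F_0)\ge4/9$. Any sequence $o^0,\dots,o^M$ with $o^0\in F_0$ and $o^M\in F_1$ has an index $j$ with $o^{j-1}\in F_0$ and $o^j\in F_1$: take the first $j\ge1$ with $o^j\in F_1$. We distinguish three cases.

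\emph{Case 1: $\nu_s(F_1)\le v/H$.} Then $\E[V(s,o)\mathbf 1\{o\notin F_1\}]\ge v(1-1/H)$. By (A$_{t-1}$) and Jensen's inequality,
\[
\Err(s)\ge q^{t-1}\,\E\bigl[(10V(s,o)\mathbf 1\{o\notin F_1\})^H\bigr]\ge q^{t-1}(10v)^H/4\ge q^t\psi(v).
\]

\emph{Case 2: $\nu_s(F_1)>v/H$ and $v\ge1/20$.} Consider the sequence of Lemma~\ref{lem:chain}. With probability at least $1/(45M^2)-M^{-3}$, it runs from $F_0$ to $F_1$ and its consecutive states are close. On that event, (B$_{t-1}$) gives $\sum_j\Err(s,o^j)\ge q^{t-1}$. Taking expectations,
\[
(M+1)\Err(s)\ge q^{t-1}\Bigl(\frac1{45M^2}-\frac1{M^3}\Bigr),
\]
so $\Err(s)\ge q^t$.

\emph{Case 3: $\nu_s(F_1)>v/H$ and $v<1/20$.} Here $\psi(v)$ is so small that a crude bound suffices. Let $Q$ be the standard Gaussian law on $\mathbb R^{M\times b}$. All conditional means under $\nu_s$ lie in $[-1/2,1/2]$. Conditioning round by round shows that $\E_Q(d\nu_s/dQ)^2$ and $\E_{\nu_s}(dQ/d\nu_s)^2$ are at most $e^{Mb/4}$. By the Cauchy--Schwarz inequality, every event $F$ satisfies
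\[
Q(F)\ge e^{-Mb/4}\nu_s(F)^2,\qquad \nu_s(F)\ge e^{-Mb/4}Q(F)^2 .
\]
Draw two independent blocks from $Q$, and pass from one to the other by replacing one player's rewards at a time. Every intermediate block has law $Q$, and consecutive states are close. By (B$_{t-1}$), the event $F=\{o:\Err(s,o)\ge q^{t-1}/2\}$ satisfies $(M+1)Q(F)\ge Q(F_0)Q(F_1)$. Hence
\[
\Err(s)\ge\frac{q^{t-1}}2\,\nu_s(F)\ge\frac{q^{t-1}e^{-5Mb/4}}{2(M+1)^2}\Bigl(\frac{4v}{9H}\Bigr)^4 .
\]
On the other hand, $\psi(v)\le(10v)^4\,2^{4-H}$. Since $Mb=o(H)$, we get $\Err(s)\ge q^t\psi(v)$ for large $M$, uniformly in $v$.

\emph{Proof of} (B$_t$). If $V(s)$ or $V(s')$ lies in $[0.1,0.9]$, apply (A$_t$). Otherwise $V(s)<0.1$ and $V(s')>0.9$. Markov's inequality then gives
\[
\nu_s\{o:V(s,o)>0.9\}\le1/9,\qquad \nu_{s'}\{o:V(s',o)<0.1\}\le1/9 .
\]
By \eqref{eq:tv}, the common part $\nu_s\wedge\nu_{s'}$ gives mass at least $0.9-2/9>1/2$ to the blocks in neither set. For each such $o$, (B$_{t-1}$) applies to $(s,o)$ and $(s',o)$. So $\Err(s)+\Err(s')\ge q^{t-1}/2\ge q^t$. This completes the induction.

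\paragraph{Step 4: an undecided start.}
Suppose that $m\ge1$ and $\Prob_{\mu^1}(\tau\le n)\ge1/2$. For fixed seeds, let $v(\theta)$ be the value of $V$ at the empty state. The chain rule and Pinsker's inequality give
\[
|v(\theta)-v(\theta')|\le\sqrt{Mn}\,|\theta-\theta'|/4 .
\]
Averaging over the seeds, $\E v(1)\ge1/2-\delta$ and $\E v(-1)\le\delta$. So with probability at least $1/4-5\delta\ge1/5$, we have $v(-1)<1/4\le v(1)$. For those seeds, $v\in[0.1,0.9]$ on an interval of length at least $1/(2\sqrt{Mn})$. On that interval, (A$_m$) gives $\Err\ge q^m$.

Unequal $B_i$ constitute a failure for every $\theta\ne0$. Integrating over the seeds and over $\theta\in[-1,1]$ yields
\[
2\delta\ge\frac{M^{-4m}}{10\sqrt{Mmb}},\qquad\text{and hence}\qquad\delta\ge M^{-5m}.
\]
Now choose $m=\lfloor L/(6\log M)\rfloor$, which is at least $1$. For this $m$ the last inequality is false. Therefore $\Prob_{\mu^1}(\tau\le mb)<1/2$, and $\E_{\mu^1}\tau\ge mb/2\ge cL\log M$. \qed

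\subsection{Proof of Corollary~\ref{cor:price}}

We use the change-of-measure bound of \cite{kcg}. If stopped observations distinguish two instances with error at most $\delta$ under each, then the relative entropy between their laws is at least $\log\frac1{2.4\delta}$.

(a) Under either instance, given its own history and seeds, player $1$'s next reward is a mixture of unit-variance Gaussians with means in $[\min\mu,\max\mu]$. By convexity, each round contributes at most $R^2/2$ to the relative entropy. So $T^{(1)}(\mu)\ge2/R^2$, and Theorem~\ref{thm:upper} with $\varepsilon=1$ gives the upper bound. In the probit class, $\mu^{-1}$ is the required alternative to $\mu^1$, and Theorem~\ref{thm:lower} gives tightness.

(b) Reveal all $M$ reward streams to one observer. For any arm, moving its mean by slightly more than $R$ in the appropriate direction changes the top-$K$ set. So each arm needs at least $(2-o(1))L/(MR^2)$ pulls in expectation, and $T^{(1)}(\mu)\ge2N/(MR^2)$. Apply Theorem~\ref{thm:upper} with $\varepsilon=(M\log M/N)^{1/3}\le1$. \qed

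\end{document}
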